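# AN APPROXIMATE MAX-FLOW MIN-CUT THEOREM FOR POLYMATROIDAL NETWORKS WITHOUT COMPLIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lawler's max-flow min-cut theorem requires the submodular capacities and supermodular lower bounds on each side of a node to be "compliant." We show that this requirement can be dropped wherever flows are nonnegative, at the price of constant factors. If a cut condition holds, then for every $0<\theta<1$ there is a flow which meets all compliant constraints exactly, and meets the others after their lower bounds are multiplied by $\theta$ and their capacities by $1/(1-\theta)$. This trade-off is best possible for every $\theta$. For nonnegative circulations, all lower bounds can be met within 4 times the capacities, and the factor 4 is best possible. When the data are integral, an integral circulation does the same within 9 times the capacities. In the usual oracle model, either the flow or a violated cut can be found in polynomial time.

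## 1. INTRODUCTION

The polymatroidal network model of LAWLER & MARTEL [12] and HASSIN [8] places bounds on the total flow through sets of arcs with a common head or a common tail. Much of classical flow theory survives in this model, which is equivalent to that of EDMONDS & GILES [4]. LAWLER [11] admitted supermodular lower bounds alongside the capacities, and stated a max-flow min-cut theorem under a hypothesis which he called compliance. He also showed that without this hypothesis it is NP-hard to find a feasible integral flow.

Later work has explained the hypothesis. Compliant pairs define the generalized polymatroids of FRANK & TARDOS [6], and KOCHOL [10] extended the flow model to their reflections. FRANK, KIRÁLY, PAP & PRITCHARD [5] proved that no larger class of polyhedra shares the integral intersection property of generalized polymatroids. ABDI, CORNUÉJOLS & ZAMBELLI [1] treat two submodular flow systems at once, under a hypothesis which ties the arc bounds to the two functions. The approximate max-flow min-cut theorems of CHEKURI, KANNAN, RAJA & VISWANATH [3] allow many commodities, but no lower bounds. For three matroids, which amount to one bundle of parallel arcs with one lower bound function, a Hall-type condition with a factor 2 follows from the topological theorems of AHARONI & BERGER [2]. We know of no earlier cut condition which is sufficient, up to a constant factor, for Lawler's networks without compliance.

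This paper supplies such a condition and determines the best factors for real flows. We keep Lawler's dual structures and adjust only the way in which lower bounds are counted. Noncompliant constraints may occur at any number of nodes, provided the flows they govern are nonnegative. Only those constraints are relaxed, so Lawler's Theorem 5.2 is the special case in which there are none. The theorem is proved in Section 4, and its factors are shown to be best possible in Section 5.

We then turn to integral flows. For nonnegative circulations we obtain the factor 9 in place of 4. We do not claim that 9 is best possible.

Two methods are borrowed. Cutting a dual solution at a moving threshold, and estimating the result by Lovász extensions, is the method of [3]. The new point is to read lower bounds at a second, proportional threshold (Lemma 4.2). The rounding procedure adapts the iterative refinement of LINHARES, OLVER, SWAMY & ZENKLUSEN [13]; see also KIRÁLY, LAU & SINGH [9]. What we add to it is a count which accommodates lower bounds and exact conservation of flow.

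## 2. SOME BACKGROUND

A *port* consists of a finite set $E$ of arcs, a submodular function $c:2^E\to\mathbb R\cup\{+\infty\}$, and a supermodular function $\ell:2^E\to\mathbb R\cup\{-\infty\}$, with $c(\emptyset)=\ell(\emptyset)=0$. Its constraints are
$$\ell(X)\le x(X)\le c(X)\qquad (X\subseteq E).$$

Constraints on intersecting families, as in [11], take this form when $c(X)$ is defined as the least, and $\ell(X)$ as the greatest, total value of a partition of $X$ into members of the respective family [6,14]. This changes neither the feasible vectors nor the integrality of the data. The resulting functions are the ones called $d$ and $m$ in [11].

A port is *compliant* if, for all $X,Y\subseteq E$,
$$c(X)-\ell(Y)\ \ge\ c(X-Y)-\ell(Y-X). \tag{2.1}$$
Families which are compliant in Lawler's sense give a compliant port. To see this, take optimal partitions of $X$ and $Y$. As long as a part $X'$ of the first meets a part $Y'$ of the second, replace them by $X'-Y'$ and $Y'-X'$. The difference of the two totals never increases, and the process ends with partitions of $X-Y$ and $Y-X$.

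A compliant port can be described by one function. Adjoin an element $r$, and for $X\subseteq E$ put
$$g(X)=c(X),\qquad g(X+r)=-\ell(E-X). \tag{2.2}$$
Then $g$ is submodular; the case in which just one of two sets contains $r$ is (2.1). If we set $x_r=-x(E)$, the constraints of the port become $x(Z)\le g(Z)$ for all $Z\subseteq E+r$.

A port is *nonnegative* if $\ell(\{e\})\ge0$ for every $e$ and $c$ is nondecreasing. Supermodularity then makes $\ell$ finite and nondecreasing. Any intersecting families of constraints on nonnegative flows, with nonnegative capacities, give such a port. One includes the inequalities $x_e\ge0$ among the lower bounds before forming $\ell$, and replaces $c(X)$ by $\min_{Y\supseteq X}c(Y)$. No relation between $c$ and $\ell$ is assumed.

We write $\{\alpha>\rho\}$ for $\{e:\alpha_e>\rho\}$, and $\chi_X$ for the incidence vector of $X$. For a set function $f$ with $f(\emptyset)=0$ and a vector $\alpha\ge0$, let
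$$\hat f(\alpha)=\int_0^\infty f(\{\alpha>\rho\})\,d\rho .$$
If $f$ is submodular, possibly with values $+\infty$, the usual uncrossing argument (LOVÁSZ [14]) gives
$$\hat f(\alpha)=\min\Big\{\sum_X y_Xf(X):\ y\ge0,\ \sum_X y_X\chi_X=\alpha\Big\}. \tag{2.3}$$
In particular $\hat f$ is subadditive. For supermodular $f$, (2.3) holds with a maximum.

## 3. THE MODEL AND ITS DUAL STRUCTURES

Let $(N,A)$ be a directed multigraph. Each node $i$ has an in-port $(A_i^+,c_i^+,\ell_i^+)$ on its entering arcs and an out-port $(A_i^-,c_i^-,\ell_i^-)$ on its leaving arcs. Supplies $b_i$ are given, with $b(N)=0$. A *flow* is a vector $x\in\mathbb R^A$ with
$$x(A_i^-)-x(A_i^+)=b_i\qquad(i\in N).$$
Circulations have $b=0$. A flow of value $v$ from a source $s$ to a sink $t$ has $b_s=v$, $b_t=-v$, and $b_i=0$ elsewhere.

Each port is designated either *exact* or *elastic*. **Exact ports are assumed to be compliant, and elastic ports to be nonnegative.** A flow is *$(\lambda,\mu)$-feasible* if it meets the constraints of every exact port, and at every elastic port satisfies
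$$\lambda\,\ell(X)\le x(X)\le\mu\,c(X)\qquad(X\subseteq E).$$
*Feasible* means $(1,1)$-feasible.

Without compliance, a capacity may force flow onto other arcs of the same port. Since $x(X)=x(Y)-x(Y-X)$ for $Y\supseteq X$, a feasible flow satisfies $x(X)\ge\ell^*(X)$, where
$$\ell^*(X)=\max_{Y\supseteq X}\,\{\ell(Y)-c(Y-X)\}. \tag{3.1}$$
At a compliant port $\ell^*=\ell$, by (2.1) applied to $Y-X$ and $Y$. At a nonnegative port the maximum may equally be taken over all $Y\subseteq E$, because $\ell$ is nondecreasing.

A *dual structure* $(S,T,L,U)$ consists of a bipartition $S,T$ of the nodes and a bipartition $L,U$ of the arcs. Empty parts are allowed. Its capacity is
$$
\begin{aligned}
\operatorname{cap}(S,T,L,U)={}&\sum_{i\in S}\big[c_i^-(A_i^-\cap U)-(\ell_i^+)^*(A_i^+\cap U)\big]\\
&+\sum_{i\in T}\big[c_i^+(A_i^+\cap L)-(\ell_i^-)^*(A_i^-\cap L)\big].
\end{aligned}\tag{3.2}
$$
When all ports are compliant, this is Lawler's capacity.

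Replace each function in (3.2) by a flow $x$. Whether it lies in $L$ or in $U$, an arc then has coefficient $1$ if it leaves $S$, $-1$ if it enters $S$, and $0$ otherwise. The sum is therefore $b(S)$. Hence a feasible flow can exist only if the *cut condition* holds:
$$b(S)\le\operatorname{cap}(S,T,L,U)\quad\text{for every dual structure.} \tag{3.3}$$

## 4. FLOWS WITHOUT COMPLIANCE

**THEOREM 4.1 (Approximate max-flow min-cut theorem)**

*Suppose the exact ports are compliant and the elastic ports are nonnegative. Let $0<\theta<1$.*

*(i) If the cut condition holds, there is a $(\theta,1/(1-\theta))$-feasible flow.*

*(ii) Suppose a source-sink network has a feasible flow, and let $\kappa$ be the least capacity of a dual structure with $s\in S$, $t\in T$. No feasible flow has value greater than $\kappa$. There is a $(\theta,1/(1-\theta))$-feasible flow of value $\kappa$, or of arbitrarily large value if $\kappa=\infty$.*

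The proof depends on an inequality for a single port. For a port with $\ell^*(\emptyset)=0$ and a vector $w\in\mathbb R^E$, put
$$H(w)=\int_0^\infty\big[c(\{w>\rho\})-\ell^*(\{w<-\rho\})\big]\,d\rho .$$

**LEMMA 4.2** *Let $\ell^*(\emptyset)=0$ and $w=\alpha-\beta$, where $\alpha,\beta\ge0$ and $\hat c(\alpha),\hat\ell(\beta)$ are finite. If the port is compliant, then*
$$H(w)\le\hat c(\alpha)-\hat\ell(\beta).$$
*If the port is nonnegative and $0<\theta<1$, then*
$$H(w)\le\frac{\hat c(\alpha)}{1-\theta}-\theta\,\hat\ell(\beta).$$

PROOF. For a compliant port use the function $g$ of (2.2), and write the coordinate $r$ last. For large $M$, inspection of the level sets gives
$$\hat g(\alpha,0)=\hat c(\alpha),\qquad \hat g(M\mathbf 1-\beta,M)=-\hat\ell(\beta),\qquad \hat g(M\mathbf 1+w,M)=H(w).$$
The first assertion is thus the subadditivity of $\hat g$.

Now let the port be nonnegative. Since $w\le\alpha$ and $c$ is nondecreasing,
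$$\int_0^\infty c(\{w>\rho\})\,d\rho\le\hat c(\alpha). \tag{4.1}$$
For $\rho>0$ let $X=\{w<-\rho\}$ and $Y=\{\beta>\rho/\theta\}$. An arc $e\in Y-X$ has
$$\alpha_e\ge\beta_e-\rho>\rho(1-\theta)/\theta .$$
Consequently
$$\ell^*(X)\ \ge\ \ell(Y)-c(Y-X)\ \ge\ \ell(\{\beta>\rho/\theta\})-c(\{\alpha>\rho(1-\theta)/\theta\}).$$
Integration yields
$$\int_0^\infty\ell^*(\{w<-\rho\})\,d\rho\ \ge\ \theta\,\hat\ell(\beta)-\frac{\theta}{1-\theta}\,\hat c(\alpha). \tag{4.2}$$
Subtracting (4.2) from (4.1) gives the second assertion. □

PROOF OF THEOREM 4.1. (i) Every port has $\ell^*(\emptyset)\ge0$. The cut condition for $(N,\emptyset,A,\emptyset)$ and $(\emptyset,N,\emptyset,A)$ therefore gives $\ell^*(\emptyset)=0$ at every port.

For a port $P$, let $(c'_P,\ell'_P)$ be $(c_P,\ell_P)$ if $P$ is exact, and $(c_P/(1-\theta),\theta\ell_P)$ if $P$ is elastic. Suppose the required flow does not exist. Farkas' lemma supplies node potentials $\pi_i$, and multipliers $y_{P,X},z_{P,X}\ge0$ on the finite capacities and lower bounds, with the following two properties. First, the vectors
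$$\alpha_P=\sum_Xy_{P,X}\chi_X,\qquad\beta_P=\sum_Xz_{P,X}\chi_X,\qquad w_P=\alpha_P-\beta_P$$
satisfy
$$w_i^-(e)+w_j^+(e)=\pi_i-\pi_j\qquad\text{for each arc }e=(i,j). \tag{4.3}$$
Second,
$$\sum_{P,X}\big[y_{P,X}c'_P(X)-z_{P,X}\ell'_P(X)\big]<\pi\cdot b .$$
By (2.3) and Lemma 4.2, it follows that
$$\sum_PH_P(w_P)<\pi\cdot b. \tag{4.4}$$

By (4.3) we may give each arc $e=(i,j)$ the potential
$$\pi_e=\pi_i-w_i^-(e)=\pi_j+w_j^+(e).$$
For real $\tau$, let $S_\tau$ and $L_\tau$ consist of the nodes and arcs with potential greater than $\tau$. Let $T_\tau$ and $U_\tau$ be their complements. If $i\in S_\tau$ and $\rho=\pi_i-\tau$, then
$$A_i^-\cap U_\tau=\{w_i^-\ge\rho\},\qquad A_i^+\cap U_\tau=\{w_i^+\le-\rho\}.$$
If $i\in T_\tau$ and $\rho=\tau-\pi_i$, then
$$A_i^+\cap L_\tau=\{w_i^+>\rho\},\qquad A_i^-\cap L_\tau=\{w_i^-<-\rho\}.$$
Thus the contribution of node $i$ to (3.2), integrated over all $\tau$, is the sum of $H_P(w_P)$ over its two ports. Since $b(N)=0$, the cut condition gives
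$$\pi\cdot b=\int_{-\infty}^{\infty} b(S_\tau)\,d\tau\le\int_{-\infty}^{\infty}\operatorname{cap}(S_\tau,T_\tau,L_\tau,U_\tau)\,d\tau=\sum_PH_P(w_P).$$
This contradicts (4.4).

(ii) If there is a feasible flow of value $v_0$, then (3.3) holds for $v_0$, and so $v_0\le\kappa$. Increasing the value increases $b(S)$ only when $s\in S$ and $t\in T$. Hence (3.3) holds for every real value between $v_0$ and $\kappa$, and (i) applies. □

When no port is elastic, part (ii) is the max-flow min-cut equality of [11, Theorem 5.2]. The proof also allows a different $\theta$ at each elastic port.

For circulations the whole relaxation can be moved to the capacities. Take $\theta=1/2$ and double the flow.

**COROLLARY 4.3 (Circulation theorem)**

*Let $b=0$ and let all ports be nonnegative. If the cut condition holds, some circulation meets every lower bound and is within 4 times every capacity.*

## 5. THE FACTORS CANNOT BE IMPROVED

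One might hope for better factors by using sharper bounds in (3.2). Let $c^\circ(X)$ and $\ell^\circ(X)$ be the supremum and infimum of $x(X)$ subject to the constraints of one port. These are the sharpest bounds which that port implies. The *strong cut condition* is (3.3) with $c^\circ,\ell^\circ$ in place of $c,\ell^*$. It implies the cut condition.

**THEOREM 5.1 (Sharpness theorem)**

*(i) Let $0<\theta<1$ and $0<\mu<1/(1-\theta)$. There is a network with one elastic port which satisfies the strong cut condition and has no $(\theta,\mu)$-feasible flow.*

*(ii) Let $0<\mu<4$. There is a network with $b=0$ and all ports elastic which satisfies the strong cut condition and has no $(1,\mu)$-feasible circulation.*

*Both networks have two nodes and integral data.*

PROOF. Each network has $b=0$, a bundle $E$ of arcs from $s$ to $t$, and one return arc whose flow need only be nonnegative. Call the two ports on $E$ the tail and the head. Checking the four choices of $S$ shows that the strong cut condition holds provided both functions $c^\circ$ are nonnegative and
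$$\ell^\circ_{\rm tail}\le c^\circ_{\rm head},\qquad\ell^\circ_{\rm head}\le c^\circ_{\rm tail}. \tag{5.1}$$

Fix positive integers $k,h$, let $n=k+h$, and write $a^+=\max(a,0)$. In a *staircase port*, each arc has labels $\alpha,\beta\in\{0,\dots,n\}$, and every pair of labels occurs. The constraints are $x\ge0$ and
$$x(\{\alpha\ge j\})\le(k+1-j)^+,\qquad x(\{\beta\ge j\})\ge n+1-j\qquad(1\le j\le n).$$
Each of the two families is a chain, so these constraints define a nonnegative port. We need three facts about it.

(a) A vector which meets $\lambda$ times the lower bounds and $\mu$ times the capacities satisfies
$$\alpha\cdot x\le\mu k(k+1)/2,\qquad\beta\cdot x\ge\lambda n(n+1)/2 .$$
This follows by summing over $j$.

(b) Let $d\ge1$ be an integer. For each $j=1,\dots,n$, place one unit on any arc with $\beta=j$ and
$$\alpha=\begin{cases}j-d+1&\text{if }d\le j\le k+d-1,\\0&\text{otherwise.}\end{cases}$$
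The positive labels $\alpha$ used are distinct and at most $k$, so the constraints are met. The units on arcs with $\beta-\alpha\ge d$ are those with $j\ge k+d$. There are $(h+1-d)^+$ of them.

(c) If $X$ contains an arc with $\alpha=d\ge1$, then $c^\circ(X)\ge(k+1-d)^+$. Indeed, we may place this amount on that arc and $n$ units on an arc labeled $(0,n)$. Similarly, $c^\circ(X)=\infty$ if $X$ contains an arc with $\alpha=0$.

To prove (i), take one arc for each pair of labels, and let the tail be an elastic staircase port. Put $X_d=\{\beta-\alpha\ge d\}$ and $Y_d=\{\alpha-\beta\ge d\}$. The only constraints at the head are
$$x(X_d)\le(h+1-d)^+\quad(1\le d\le n),\qquad x(Y_d)\ge k+1-d\quad(1\le d\le k).$$
No capacity set meets a lower bound set, so the head is compliant. We designate it exact, together with the ports of the return arc.

The incidence vectors of the sets just listed are linearly independent. A nonempty set has finite $c^\circ_{\rm head}$ only if it is one of the listed $X_d$, and finite $\ell^\circ_{\rm head}$ only if it is one of the listed $Y_d$. In those cases the values are the ones displayed. Hence (b) and (c) give (5.1).

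A $(\theta,\mu)$-feasible flow is nonnegative. By (a) and the constraints at the head,
$$\theta n(n+1)-\mu k(k+1)\ \le\ 2(\beta-\alpha)\cdot x\ \le\ h(h+1)-k(k+1).$$
Suppose such a flow exists for all $k,h$. Divide by $n^2$ and let $n\to\infty$ with $h/n\to\theta$. We obtain $\theta-\theta^2\le(\mu-1)(1-\theta)^2$, that is, $\mu\ge1/(1-\theta)$.

To prove (ii), let $h=k$. Take one arc for each quadruple
$$(\alpha,\beta,\alpha',\beta')\in\{0,\dots,n\}^4\quad\text{with}\quad\alpha+\alpha'\ge\beta+\beta'.$$
Both ports are staircase ports. The tail uses the labels $(\alpha,\beta)$ and the head uses $(\alpha',\beta')$.

Let $X\ne\emptyset$, and let $d$ be the least label $\alpha'$ in $X$. If $d=0$, then $c^\circ_{\rm head}(X)=\infty$. Otherwise apply (b) at the tail, using arcs of the form $(\alpha,\beta,(\beta-\alpha)^+,0)$. Those with $\beta-\alpha<d$ lie outside $X$. Together with (c), this gives
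$$\ell^\circ_{\rm tail}(X)\le(k+1-d)^+\le c^\circ_{\rm head}(X).$$
The other half of (5.1) follows by symmetry.

By (a), a $(1,\mu)$-feasible circulation satisfies
$$2k(2k+1)\le(\beta+\beta')\cdot x\le(\alpha+\alpha')\cdot x\le\mu k(k+1).$$
Thus $\mu\ge4-2/(k+1)$, which fails for large $k$. □

## 6. FINDING AN INTEGRAL FLOW

In this section the data are *integral*: the supplies and all finite values of the port functions are integers.

**THEOREM 6.1 (Rounding theorem)**

*Suppose the data are integral, the exact ports are compliant, and the elastic ports are nonnegative. Let $\lambda,\mu$ be positive integers, and let $x$ be a $(\lambda,\mu)$-feasible flow. For any linear cost function there is an integral $(\lambda-1,\mu+1)$-feasible flow $y$, of no greater cost, with $\lfloor x\rfloor\le y\le\lceil x\rceil$.*

PROOF. Introduce a variable $u_i$ for each node, and write conservation as two *port equations*,
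$$x(A_i^+)-u_i=0,\qquad x(A_i^-)-u_i=b_i .$$
The variables of a port at $i$ are its arcs and $u_i$. Every variable belongs to one in-port and one out-port, and has the same coefficient in their two equations.

We hold the constraints of elastic ports in *blocks* $(B,\gamma)$. Here $B$ is a nonempty set of arcs of the port, and $\gamma$ is a nondecreasing integral function on $2^B$ with $\gamma(\emptyset)=0$. There are two kinds.

- In a *capacity block*, $\gamma$ is submodular and may take the value $+\infty$. Its working constraints are $x(X)\le\mu\gamma(X)$, and its targets are $y(X)\le(\mu+1)\gamma(X)$.
- In a *lower block*, $\gamma$ is supermodular. Its working constraints are $x(X)\ge\lambda\gamma(X)$, and its targets are $y(X)\ge(\lambda-1)\gamma(X)$.

Initially each nonempty elastic port has the blocks $(E,c)$ and $(E,\ell)$.

Let $\Pi$ be the polytope given by the port equations, the constraints of the exact ports, the working constraints, and the *box* which confines each variable between the floor and ceiling of its current value. In each round we move to a vertex of $\Pi$ of least cost and shrink the box accordingly. The new point, again called $x$, is still a vertex. If it is integral we stop. Otherwise we perform one of the following operations.

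*Splitting.* Suppose the working constraint of a set $Z$ is tight, where $\emptyset\ne Z\subsetneq B$. Replace $(B,\gamma)$ by its restriction to $Z$ and the block on $B-Z$ with function $\gamma(X\cup Z)-\gamma(Z)$. The current point meets the new working constraints. The new targets imply the old ones, because
$$\gamma(X\cap Z)+\gamma(X\cup Z)-\gamma(Z)$$
is at most $\gamma(X)$ in a capacity block and at least $\gamma(X)$ in a lower block.

*Discarding.* Put $\varphi=x-\lfloor x\rfloor$ and $\psi=\lceil x\rceil-x$. We may discard a lower block if $\varphi(B)\le1$, or a capacity block if $\psi(B)\le1$.

Every vector $y$ in the box meets the targets of a discarded block. To check this, note that the box is nonnegative on the arcs of elastic ports. If $\gamma(X)\ge1$, then in the two respective cases
$$y(X)\ge\lambda\gamma(X)-1\ge(\lambda-1)\gamma(X),\qquad y(X)\le\mu\gamma(X)+1\le(\mu+1)\gamma(X).$$
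If $\gamma(X)=0$, the target of a lower block follows from $y\ge0$. In a capacity block $x$ then vanishes on $X$, and so does $y$.

Blocks of one kind at one port remain disjoint, so there are $O(|A|)$ operations in all. The boxes are nested and the cost never increases. An integral final point therefore meets all the original targets. It remains to prove that some operation applies at a nonintegral vertex.

Suppose none does. Let $F\ne\emptyset$ be the set of variables with nonintegral values, and let $d_P$ of them belong to port $P$. Take the coefficient vectors of the equation and the tight constraints of $P$, restrict them to $F$, and let $V_P$ be their span. No box constraint on $F$ is tight, so the spaces $V_P$ together span $\mathbb R^F$. We claim that
$$\dim V_P\le d_P/2. \tag{6.1}$$

Let $P$ be exact, and use (2.2). By the port equation, $x_r$ differs from $-u_i$ by a fixed integer, so we identify $r$ with the variable $-u_i$. The sets tight for $g$ include $\emptyset$ and $E+r$, and are closed under union and intersection. Each is therefore a union of successive differences of one maximal chain of tight sets. The incidence vectors of these differences, restricted to $F$, span $V_P$. Each difference has an integral total, so it contains either no variable of $F$ or at least two. This proves (6.1) for exact ports.

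Let $P$ be elastic, with $m$ nonintegral arcs, so that $\varphi(E)+\psi(E)=m$. Since no block can be split, the only nonempty set which can be tight in a block is $B$ itself. Suppose $n_1$ lower blocks and $n_2$ capacity blocks are tight. In a tight lower block $\varphi(B)$ is an integer, and it is at least 2 because the block cannot be discarded. The same holds for $\psi(B)$ in a tight capacity block.

Let $R$ consist of the arcs of $E$ in no tight lower block, and $R'$ of those in no tight capacity block. Then $\delta=\varphi(R)+\psi(R')$ is an integer, and
$$2(n_1+n_2)\le m-\delta,\qquad\dim V_P\le n_1+n_2+1 .$$
There are three cases.

1. The value $u_i$ is not an integer. Then neither is $\varphi(E)$, so $\varphi(R)>0$ and $\delta\ge1$. Since $d_P=m+1$, (6.1) follows.
2. The value $u_i$ is an integer, and $\varphi(R),\psi(R')$ are both positive. Both are then integers, so $\delta\ge2$. Since $d_P=m$, (6.1) follows.
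3. The value $u_i$ is an integer, and one of $\varphi(R),\psi(R')$ is zero. The tight blocks of one kind then cover all nonintegral arcs of $E$. On $F$, the vector of the port equation is the sum of their vectors. Hence $\dim V_P\le n_1+n_2\le m/2$.

This proves (6.1). Summing over the ports gives $\sum_P\dim V_P\le|F|$. But the vectors of the in-port equations have the same sum as those of the out-port equations, and not all of them vanish on $F$. The sum of the spaces $V_P$ is thus not direct, and its dimension is less than $|F|$. This is a contradiction. □

**THEOREM 6.2 (Integrality theorem)**

*Suppose the data are integral, the exact ports are compliant, and the elastic ports are nonnegative.*

*(i) If the cut condition holds with $4\ell$ in place of $\ell$ at the elastic ports, then the original network has an integral $(1,3)$-feasible flow.*

*(ii) Let $b=0$, let all ports be nonnegative, and suppose the cut condition holds. For each positive integer $k$ there is a circulation, in multiples of $1/k$, which meets every lower bound and is within $4+5/k$ times every capacity. In particular, an integral circulation does so within 9 times every capacity.*

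PROOF. (i) Apply Theorem 4.1 to the modified network with $\theta=1/2$. The resulting flow is $(2,2)$-feasible in the original network. Apply Theorem 6.1.

(ii) Designate all ports elastic, and multiply the circulation of Corollary 4.3 by $k+1$. It becomes $(k+1,4k+4)$-feasible. Round it to an integral $(k,4k+5)$-feasible circulation and divide by $k$. □

When no port is elastic, part (i) is the integrality theorem for compliant networks. By Theorem 5.1, the best factor for integral circulations lies between 4 and 9. We leave its value open.

These proofs yield polynomial-time algorithms under the usual assumptions. Suppose $\theta$ and the data are rational with a known bound on their encoding length. Suppose also that the functions are given by value oracles, and that the ring families on which they are finite are given by their preorders. Separation, the search for a set $Z$ to split on, and the evaluation of $\ell^*$ then reduce to submodular function minimization.

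The methods of GRÖTSCHEL, LOVÁSZ & SCHRIJVER [7] now find either the flow of Theorem 4.1(i) or Farkas multipliers with polynomial support. The proof of that theorem uses the cut condition only for the structures $(S_\tau,T_\tau,L_\tau,U_\tau)$, of which there are at most $|N|+|A|+1$. So in the second case one of these is violated, and we find it by inspection. The rounding requires $O(|A|)$ further linear programs.

## 7. TWO FURTHER GENERALIZATIONS

Nonnegativity at an elastic port can be weakened to a finite lower bound on each arc. Put $a_e=\ell(\{e\})$, and assume $c(X)\ge a(X)$ for all $X$, since otherwise the port is infeasible. As in Section 2, we may take $c-a$ to be nondecreasing. Then $(E,c-a,\ell-a)$ is a nonnegative port. Passing to it changes $\ell^*(X)$ by $-a(X)$, and hence changes $H(w)$ by $-a\cdot w$. The proof of Theorem 4.1 therefore applies, with the conclusion
$$\theta\,(\ell-a)(X)\le(x-a)(X)\le\frac{(c-a)(X)}{1-\theta}$$
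at that port.

An elastic port may also carry several constraint systems which bear no relation to one another. Suppose it has capacity functions $c_1,\dots,c_p$ and lower bound functions $\ell_1,\dots,\ell_q$, where each pair $(c_k,\ell_j)$ defines a nonnegative port. In (3.2) use
$$c(X)=\min\Big\{\sum_kc_k(Z_k):X\subseteq\bigcup_kZ_k\Big\},\qquad\ell^*(X)=\max_{j,Y}\{\ell_j(Y)-c(Y-X)\}.$$
These are valid bounds on $x(X)$, so the cut condition is still necessary.

**THEOREM 7.1** *Suppose the exact ports are compliant, each elastic port is of the kind just described, and the cut condition holds. For $0<\theta<1$ there is a flow which meets the constraints of the exact ports, and at each elastic port satisfies*
$$\frac{\theta}{q}\,\ell_j(X)\le x(X)\le\frac{p}{1-\theta}\,c_k(X)\qquad\text{for all }j,k,X.$$

PROOF. Only the estimate of $H$ at an elastic port changes. The Farkas multipliers now give $w=\alpha-\sum_j\beta_j$, where $\alpha=\sum_k\alpha_k$. Since $\{\alpha>\rho\}\subseteq\bigcup_k\{\alpha_k>\rho/p\}$, we have
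$$\hat c(\alpha)\le p\sum_k\hat c_k(\alpha_k).$$
The derivations of (4.1) and (4.2) use the monotonicity of $c$, but not its submodularity. They require only $w\le\alpha-\beta$, so they apply to each pair $(\ell_j,\beta_j)$. Averaging over $j$ gives
$$H(w)\le\frac{p}{1-\theta}\sum_k\hat c_k(\alpha_k)-\frac{\theta}{q}\sum_j\hat\ell_j(\beta_j).$$
This yields (4.4), and the proof ends as before. □
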